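# Hidden Feature Learning in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Hu joined the Maximal Update Parametrization ($\mu$P) to the NTK parametrization by a family $\mathrm{UP}_r$, in which the features of a width-$n$ network move by $n^{-r}$. Every $0<r<1/2$ has the same kernel limit. We ask what the hidden weights of such a network reveal about its training once the last layer is discarded. The answer changes infinitely often, at $r=\frac14,\frac18,\frac1{12},\dots$.

For smooth networks of any depth, any two training routines have an *order of contact* $k\in\{1,2,\dots,\infty\}$, which can be read off their $\mu$P limits. If $r<1/(4k)$, the hidden weights they produce can be told apart with probability tending to 1. If $r>1/(4k)$, the total variation distance between these weights tends to 0. For tanh, every finite $k$ occurs at every depth, and $k=1$ whenever the learned functions differ by more than a sign. The first threshold is visible in Word2Vec: kernel regime embeddings answer analogy questions from the data when $r<1/4$, and at random when $r>1/4$.

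## 1 Introduction

The Dynamical Dichotomy of Yang and Hu [1] sorts infinite-width limits into those that learn features and those that follow kernel gradient descent. Its main consequence concerns transfer learning. Call the hidden layers of a network its *body* and the last layer its *head*. In the kernel regime, if one replaces the head and finetunes for a fixed number of steps, a pretrained body gives the same limit as an untrained one [1, Theorem H.17].

That theorem concerns one way of using a body. It leaves open whether the body contains anything that could be used. We therefore ask: *given the body alone, without its head or its initialization, which training histories can be told apart?*

**The Staircase.** We study the Uniform Parametrizations $\mathrm{UP}_r$ of [1, Appendix G], which form an edge of the polyhedron of stable parametrizations. The interior of this edge has a single infinite-width limit, but it splits into infinitely many phases (Theorem 3.4):

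> *Expand the $\mu$P limit in powers of the feature learning strength. A body trained in $\mathrm{UP}_r$ reveals the terms of order below $1/(2r)$. No test can separate two routines that differ only in terms of higher order.*

**Transfer Learning.** The first nonconstant term has order 2, so the first transition is at $r=1/4$. Above it, no downstream procedure gains from pretraining, however much data or computation it uses. Below it, the first layer of a tanh network determines the learned function up to sign, although the features do not move in the limit.

**Key Theoretical Idea: Scores Are Tensor Programs.** The Master Theorem describes averages over coordinates, whereas total variation depends on the joint law of all the weights. We connect the two by showing that the score (the gradient of the log-density) of a trained body is approximated by an average of Tensor Programs. Agreement of all program limits to a given order then forces agreement of scores, and hence of laws.

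**Our Contributions**

1. Determine, for every pair of training routines, the threshold in $r$ below which their bodies are distinguishable.
2. Show that every threshold $1/(4k)$ occurs at every depth. For $k\ge2$ it occurs for routines that differ only in the order of their examples.
3. Show that a tanh body determines the learned function up to sign when $r<1/4$, and is indistinguishable from a random initialization when $r>1/4$.
4. Compute the limiting Word2Vec analogy answers along the interior of the edge.

## 2 Related Works

**Between Lazy and Rich Training.** The output scale was identified as the control of lazy training in [2, 3]. Yaida [4] studied the family $\mathrm{UP}_r$ and found representation learning effects of size $n^{-2r}$ at fixed depth. Bordelon and Pehlevan expanded the $\mu$P kernels in the feature learning strength [5] and computed their $n^{-1/2}$ fluctuations [6]. Comparing these two sizes suggests the exponent $1/4$ for the feature kernel. These calculations concern particular observables, so they do not limit what an arbitrary function of the weights can reveal.

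**Spectral Transitions.** The closest analogue of our staircase is due to Moniri et al. [7]. For one gradient step on a two-layer network, with width, input dimension and sample size proportional, they show that the feature matrix gains spikes at a sequence of learning rate exponents. Lauditi et al. [8] describe when outliers leave the spectral bulk in deep networks. Our thresholds hold at fixed input dimension, for any depth and any fixed number of steps, and they apply to all tests.

**Techniques.** Conditioning on the initial logits and writing difference quotients as programs both come from [1, Appendix H]. Derivatives of smooth programs were studied in [9]. Corrections of order $1/n$ are familiar from [10]; we prove the version we need by an interpolation modelled on Guerra and Toninelli [11]. The Gaussian integration by parts is standard Malliavin calculus [12]. The words used to realize every threshold come from the semigroup identities of nilpotent groups [13].

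## 3 What a Body Remembers

### 3.1 Motivating Example: A Shallow Linear Network

Take one linear hidden layer, the input $\xi=1$, and the loss $-yf$. Put $\gamma=n^{-r}$. After normalization, each neuron is a pair $(u,v)$ of independent standard Gaussians, and a step with label $y$ maps it to $(u+\gamma yv,\ v+\gamma yu)$. The trained body thus consists of $n$ iid centered Gaussians of variance
$$\tfrac12\prod_t(1+\gamma y_t)^2+\tfrac12\prod_t(1-\gamma y_t)^2 .$$
This is even in $\gamma$, and $n$ samples determine it to accuracy $n^{-1/2}$.

One step changes the variance by $\Theta(\gamma^2)$, which gives the threshold $r=1/4$. The label sequences $(0,4,7,11)$ and $(1,2,9,10)$ give variances that differ by $\Theta(\gamma^4)$, so their threshold is $r=1/8$.

This argument does not extend to deep networks. Their neurons are dependent, and training moves the body a distance of order $\gamma\sqrt n\to\infty$. The two laws being compared may both be asymptotically singular to the initialization.

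### 3.2 Uniform Parametrizations and the Staircase

Consider the MLP
$$h^1=W^1\xi,\qquad x^l=\phi(h^l),\qquad h^{l+1}=W^{l+1}x^l,\qquad f(\xi)=W^{L+1}x^L\in\mathbb R^{d_o},$$
with $\xi\in\mathbb R^d$ and $L\ge1$ hidden layers of width $n$. A *routine* consists of a learning rate $\eta$, a loss $\mathcal L$, and a finite, possibly empty, sequence of examples $(\xi_t,y_t)$. None of these depends on $n$.

**Assumption 3.1.** The functions $\phi$ and $\mathcal L'(\cdot,y)$ are *polynomially smooth*: they are $C^\infty$, and they and all their derivatives are polynomially bounded.

This covers tanh, $\sigma$-gelu and polynomial activations, with square, logistic or cross-entropy loss.

In the abc notation of [1], $\mathrm{UP}_r$ has $a_l=r-\frac12\mathbb I(l=1)$ for $l\le L$, $a_{L+1}=\frac12$, $b_l=\frac12-r$ and $c=0$. Define the normalized body and head
$$\theta=(W^1,\sqrt nW^2,\dots,\sqrt nW^L)\in\mathbb R^N,\qquad V=n^{1-r}(W^{L+1})^\top .$$
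Both have iid standard Gaussian entries at initialization. With $\gamma=n^{-r}$ and $F(\theta,V;\xi)=V^\top x^L(\xi)/n$, the output is $f=F/\gamma$, and SGD reads
$$
\begin{aligned}
e_t&=-\eta\,\mathcal L'(f_t(\xi_t),y_t),\\
\theta_{t+1}&=\theta_t+\gamma\, n\,(D_\theta F)(\theta_t,V_t;\xi_t)^\top e_t,\\
V_{t+1}&=V_t+\gamma\,x^L_t(\xi_t)\,e_t^\top .
\end{aligned}\tag{1}
$$
Write $\theta_A$ for the body at the end of routine $A$. For every $0<r<1/2$, the final function converges to the same limit
$$\mathring f_A=\sum_t K(\cdot,\xi_t)\,\mathring e_t,\tag{2}$$
where $K$ is the NTK and $\mathring e_t=\lim e_t$ [1, Theorem H.32].

If instead $\gamma$ is held fixed as $n\to\infty$, then (1) is $\mu$P with output multiplier $1/\gamma$ and learning rate $\gamma^2\eta$. We call $\gamma$ the *feature learning strength*.

A *body statistic* $\Psi(\theta)$ is a scalar computed from the body by a Tensor Program with polynomially smooth nonlinearities. It may use Gaussian randomness of its own (Appendix A.1). Entries of the feature kernels are examples. Let $\mathring\Psi_A(\gamma)$ be the limit of $\Psi(\theta_A)$ at fixed $\gamma$. It has an asymptotic expansion in even powers of $\gamma$ (Appendix A.3).

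**Definition 3.2.** The *order of contact* $k(A,B)$ is the least $k$ such that, for some body statistic $\Psi$, the coefficients of $\gamma^{2k}$ in $\mathring\Psi_A$ and $\mathring\Psi_B$ differ. It is $\infty$ if there is no such $k$.

The constant terms always agree, so $k(A,B)\ge1$.

**Theorem 3.3 (Staircase).** *Let $A,B$ be routines with order of contact $k$, and train in $\mathrm{UP}_r$ with $0<r<1/2$. As $n\to\infty$,*
$$d_{\mathrm{TV}}(\theta_A,\theta_B)\longrightarrow\begin{cases}1&\text{if } r<1/(4k),\\[2pt] 0&\text{if } r>1/(4k).\end{cases}$$

The next two results take $\phi=\tanh$ and $d_o=1$, and hold at every depth.

**Theorem 3.4 (Every Step Occurs).** *For each integer $k\ge1$ there are routines with $k(A,B)=k$ and $\mathring f_A=\mathring f_B$. For $k\ge2$, they can be chosen to differ only in the order of their examples.*

**Theorem 3.5 (The First Step).** *If $\mathring f_A\notin\{\mathring f_B,-\mathring f_B\}$, then $k(A,B)=1$. This is witnessed by a statistic $\frac1n\sum_\alpha\Phi(W^1_\alpha)$ of the rows of the first layer.*

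The sign cannot be recovered. Under square loss, negating all labels and the initial head leaves the body unchanged.

### 3.3 Pretraining and Transfer Learning

**Corollary 3.6.**

1. *If $1/4<r<1/2$, any procedure that uses a pretrained body has the same output law, up to $o(1)$ in total variation, as it has on a random body. The procedure may depend arbitrarily on $n$.*
2. *Let $0<r<1/4$, $\phi=\tanh$ and $d_o=1$. Among finitely many routines whose learned functions are distinct up to sign, the one used can be identified from $W^1$ with probability tending to 1.*

For the first part, take $B$ empty in Theorem 3.3. For the second, combine the pairwise tests given by Theorem 3.5.

**Remark 3.7 (Smoothness Is Needed).** For a shallow relu network with the input and loss of Section 3.1, one step with label 1 gives iid weights $u+\gamma v\,\mathbb I(u>0)$. This raises the probability of the interval $(-\gamma,0)$ by a constant factor. That interval holds $\Theta(n\gamma)\to\infty$ weights, so the step is detectable for every $r<1/2$.

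## 4 Word2Vec in the Kernel Regime

The Word2Vec model of [1] has $L=1$ and $\phi=\mathrm{id}$, with $d=d_o$ equal to the vocabulary size. The embedding $h_i$ of word $i$ is column $i$ of $W^1$. An analogy question with distinct words $a,b,c$ is answered by maximizing $h_i^\top(h_a-h_b+h_c)$ over $i\notin\{a,b,c\}$. In the NTK parametrization, this answer becomes uniformly random [1, Appendix D.2].

Put $\mathring E_t=\mathring e_t\xi_t^\top$, and let $M$ be the matrix of limiting logits, so that $\mathring f_A(\xi)=M\xi$. Define
$$Q=\tfrac12M^\top M-\sum_t\mathring E_t^\top\mathring E_t,\qquad q_i=Q_{ia}-Q_{ib}+Q_{ic}.$$

**Theorem 4.1.** *In $\mathrm{UP}_r$, as $n\to\infty$:*

1. *If $0<r<1/4$, the answer maximizes $q_i$ with probability tending to 1.*
2. *If $r=1/4$, it converges in law to the maximizer of $q_i+\sqrt3\,g_i$, where the $g_i$ are iid standard Gaussians.*
3. *If $1/4<r<1/2$, it converges in law to a uniformly random candidate.*

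When contexts are single words, $\sum_t\mathring E_t^\top\mathring E_t$ is diagonal, so $q_i=\frac12M_i^\top(M_a-M_b+M_c)$. For $r<1/4$, the network therefore answers as though each word were embedded by its own vector of learned logits. Optimal logits are shifted pointwise mutual informations [14], and explicit vectors built from these are known to capture analogies [15].

## 5 Conclusion

Parametrizations with identical kernel limits can store different amounts of information in their hidden weights. Along the edge $\mathrm{UP}_r$, that information is a truncated expansion of the $\mu$P limit, which gains a term whenever $r$ falls below a value $1/(4k)$.

Our results are asymptotic and concern a fixed number of SGD steps. Apart from Theorem 4.1, we do not treat the critical values $r=1/(4k)$ themselves.

## A Proofs of Main Results

Sections A.1–A.3 develop estimates for smooth programs and express SGD as one. Section A.4 computes the score of a trained body, and Section A.5 compares two scores. Section A.6 proves Theorem 3.3. The last two sections prove the remaining theorems.

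We use two standard facts about a standard Gaussian vector $v$. The first is the Poincaré inequality $\|a-\mathbb Ea\|_{L^p}\le C_p\|\nabla a\|_{L^p}$, whose constant does not depend on the dimension. The second is the covariance identity, in which $v''$ is an independent copy of $v$:
$$\operatorname{Cov}(a(v),b(v))=\int_0^1\mathbb E\big[\nabla a(v)\cdot(\nabla b)(v_\rho)\big]\,d\rho,\qquad v_\rho=\rho v+\sqrt{1-\rho^2}\,v''.\tag{3}$$

### A.1 Program Setup

The inputs of a program are independent standard Gaussians: $\theta\in\mathbb R^N$, $v\in\mathbb R^{n\times d_o}$, and finitely many *copies* $\omega,\omega',\dots$ of $\theta$ and $v',v'',\dots$ of $v$. There may also be finitely many real *parameters*, ranging over a compact set.

*Vectors* in $\mathbb R^n$ are generated from the columns of $\theta^1$, $v$ and their copies by a list of instructions that does not depend on $n$:

- **MatMul:** $x\mapsto Wx$ or $W^\top x$, where $W=\theta^l/\sqrt n$ for some $l\ge2$, or a copy of it.
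- **Nonlin:** apply coordinatewise a polynomially smooth function of earlier vectors and the parameters.
- **Average:** $x\mapsto\mathbf 1\mathbf 1^\top x/n$.

A *scalar* is the average of the coordinates of a vector. A *field* is an element of $\mathbb R^N$ whose first block has vectors as columns, and whose other blocks are finite sums of terms $xy^\top/\sqrt n$ with $x,y$ vectors. We call all three kinds of object *programs*.

A *body field* is a field that does not use $v$, although it may use copies. A *body statistic* is a scalar that uses neither $v$ nor parameters.

For fixed parameters, the Master Theorem [1, Theorem 7.4] says that every scalar $m$ converges almost surely to a constant $\mathring m$. The limit of the average of $x$ is $\mathbb EZ^x$, where the random variables $Z^x$ follow Nonlin coordinatewise and
$$Z^{Wx}=\hat Z^{Wx}+\sum_yZ^y\,\mathbb E\frac{\partial Z^x}{\partial\hat Z^{W^\top y}}.\tag{4}$$
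The $\hat Z^{Wx}$ are centered and jointly Gaussian, with covariances $\mathbb EZ^xZ^{x'}$. They are independent of the $Z$'s of the initial vectors and of the $\hat Z$'s of other matrices, with $W^\top$ counted as another matrix.

**Lemma A.1 (Closure).**

*(a) A program remains a program if $\theta$, or a copy, is replaced by a linear combination of $\theta$, copies and fields. The same holds if the columns of $v$, or of a copy, are replaced by vectors.*

*(b) The derivative of a program in the direction of a copy is a program.*

*(c) If $Y,Y'$ are fields, then $Y\cdot Y'/n$ and $Y\cdot\omega/n$ are scalars. If $m$ is a scalar, then $n\nabla_\theta m$ is a field, and the columns of $n\nabla_vm$ are vectors.*

*(d) If a program $Y$ has a parameter $\tau$, then $Y(\tau)=Y(0)+\tau Y'(\tau)$ for some program $Y'$.*

*Proof.* A block $xy^\top/\sqrt n$ substituted into MatMul acts by $x'\mapsto x\,(y^\top x'/n)$. This gives (a). Part (b) is the chain rule.

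The pairings in (c) are sums of products of normalized inner products of vectors. For the gradients, backpropagate from the vector $\mathbf 1$. The transposed Jacobian of each instruction maps vectors to vectors, and each MatMul contributes a term $yx^\top/\sqrt n$.

For (d), induct on the instructions. MatMul and Average are linear. For Nonlin, if $x(\tau)=x(0)+\tau x'$, the difference quotient of $\Phi(x(\tau);\tau)$ is
$$\int_0^1\nabla\Phi\big(x(0)+\lambda\tau x';\lambda\tau\big)\cdot(x',1)\,d\lambda .$$
This is polynomially smooth in $(x(0),x',\tau)$ and the other parameters. ∎

Write $Y\prec a$ if $\|Y\|_{L^p}\le C_{p,\epsilon}\,n^\epsilon a$ for all $p<\infty$ and $\epsilon>0$, uniformly in the parameters. Let $D$ denote the Jacobian in all Gaussian inputs.

**Lemma A.2 (Size).** *Every vector $x$, field $Y$ and scalar $m$ satisfies*
$$\|x\|_\infty,\ \|Dx\|_{\rm op},\ \|DY\|_{\rm op},\ |m|\prec1,\qquad\|Y\|\prec\sqrt n,\qquad m-\mathbb Em\prec n^{-1/2}.$$

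*Proof.* We prove the two bounds on vectors by induction. Nonlin and Average preserve them, by Hölder's inequality.

Let $y=Wx$ or $W^\top x$. Since $\|W\|_{\rm op}\prec1$, we have $\|y\|\prec\sqrt n$ and
$$\|Dy\|_{\rm op}\le\|x\|/\sqrt n+\|W\|_{\rm op}\|Dx\|_{\rm op}\prec1.$$
The coordinates of $y$ are exchangeable, so $|\mathbb Ey_\alpha|^2\le\mathbb E\|y\|^2/n\prec1$. Poincaré's inequality gives $y_\alpha\prec1$. Taking high moments gives $\|y\|_\infty\prec1$.

The remaining bounds follow, the last by Poincaré's inequality and $\|\nabla m\|\prec n^{-1/2}$. ∎

### A.2 The Bias in the Master Theorem

**Lemma A.3.** *Every scalar satisfies $|\mathbb Em-\mathring m|\prec1/n$.*

*Proof.* By Lemma A.2 and the Master Theorem, $\mathbb Em\to\mathring m$. It suffices to show that the expectations at widths $2n$ and $n$ differ by $\prec1/n$, since we can then sum along $n,2n,4n,\dots$.

Work at width $2n$. Let $\sigma=(\mathbf 1_n,-\mathbf 1_n)$, viewed also as a diagonal matrix. Lemma A.2 remains true with $\sigma$ as an extra initial vector, because coordinates are still exchangeable within each half. We decouple the halves in two stages.

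*Stage 1.* For $\tau\in[0,1]$, give entry $(\alpha,\beta)$ of each matrix $W$ the variance $(1+\tau\sigma_\alpha\sigma_\beta)/(2n)$. This is again a program: replace $W$ by $aW+b\,\sigma W\sigma$, where $a\pm b=\sqrt{1\pm\tau}$. Gaussian interpolation gives
$$\frac d{d\tau}\mathbb Em=\frac12\sum_W\mathbb E\,D_W^2m\,[\tilde W,\sigma\tilde W\sigma],$$
where $\tilde W$ is fresh, with iid $\mathcal N(0,1/(2n))$ entries.

By the chain rule, this second derivative is a finite sum of terms
$$\frac1{2n}(\tilde W^\sharp x)^\top H\,(\sigma\tilde W^\flat\sigma x').$$
Here $\sharp$ and $\flat$ each denote an optional transpose, and $x,x'$ are vectors. The matrix $H$ is a product of program matrices, their transposes, averaging matrices, and diagonal matrices of vectors. None of $x,x',H$ depends on $\tilde W$.

Average over $\tilde W$. If $\sharp\ne\flat$, the result is $(\sigma x')^\top H\sigma x/(2n)^2\prec1/n$. If $\sharp=\flat$, it is
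$$\frac{\operatorname{tr}(H\sigma)}{2n}\cdot\frac{x^\top\sigma x'}{2n}.$$
The second factor is a scalar. The first is the average of the scalar $g^\top H\sigma g/(2n)$ over a fresh Gaussian vector $g$. Swapping the two halves preserves the law of the inputs and negates both scalars, so both have mean zero. By Lemma A.2, the product is $\prec1/n$.

*Stage 2.* The matrices are now block diagonal. Replace each Average by the matrix $(\mathbf 1\mathbf 1^\top+\tau\sigma\sigma^\top)/(2n)$, where here $\sigma$ is a vector. By backpropagation, $dm/d\tau$ is a finite sum of products $\frac{y^\top\sigma}{2n}\cdot\frac{\sigma^\top x}{2n}$. The same symmetry shows that each is $\prec1/n$.

At the end of Stage 2, $m$ is the mean of two independent copies of the width-$n$ scalar. ∎

### A.3 Program Construction

The factor $1/\gamma$ in $f=F/\gamma$ is unbounded. We remove it by separating out the randomness of the initial logits. Fix a finite set $\mathcal X$ containing the inputs of both routines.

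**Lemma A.4.** *For each routine $A$ there is a field $X_A(\theta,v;\gamma,z)$, where $z$ is a parameter of fixed dimension, with the following properties.*

1. *$X_A(\theta,-v;-\gamma,z)=-X_A(\theta,v;\gamma,z)$.*
2. *Put $T_A=\theta+\gamma X_A$ and $z=\zeta/(\gamma\sqrt n)$, with $\zeta$ an independent standard Gaussian. Then $d_{\rm TV}(T_A,\theta_A)\to0$.*

*Proof.* Let $\Sigma^l$ be the limiting Gram matrix of $(x^l(\xi))_{\xi\in\mathcal X}$ at initialization, and let $\Sigma^0$ be the Gram matrix of $\mathcal X$. At every width, the rows of $(x^l(\xi))_\xi$ lie in the range of $\Sigma^l$. Indeed, by induction the rows of $(h^l(\xi))_\xi$ lie in the range of $\Sigma^{l-1}$. That range is the support of $\mathcal N(0,\Sigma^{l-1})$, which the continuous map $\phi$ sends into the range of $\Sigma^l$.

Choose a maximal subset of $\mathcal X$ on which $\Sigma^L$ is nonsingular, and let $\mathbf x$ be the matrix of its last-layer features. The columns of $\mathbf x$ then span all the $x^L(\xi)$, $\xi\in\mathcal X$. Put $U=\mathbf x\,\kappa(\mathbf x^\top\mathbf x/n)$, where $\kappa$ is smooth, compactly supported, and equal to the inverse square root near $\lim\mathbf x^\top\mathbf x/n$. Define
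$$v^\perp=v-UU^\top v/n,\qquad V_0=v^\perp+\gamma Uz .$$
On an event that depends only on $\theta$ and has probability tending to 1, we have $U^\top U=nI$. On this event $V_0$ is standard Gaussian given $\theta$, and $F(\theta,v^\perp;\xi)=0$ on $\mathcal X$. We may therefore run (1) with
$$f_t=\gamma^{-1}\big(F(\theta_t,V_t)-F(\theta,v^\perp)\big).$$

Suppose $\theta_t=\theta+\gamma X_t$ and $V_t=v^\perp+\gamma Y_t$, where $X_t$ is a field and $Y_t$ has vectors as columns. By Lemma A.1(a,d), the entries of $f_t$, and hence of $e_t$, are scalars. By Lemma A.1(a,c), the same form holds at time $t+1$. This constructs $X_A$.

Finally, $(\gamma,v)\mapsto(-\gamma,-v)$ negates $V_t$ and fixes $\theta_t$ and $f_t$. This gives the symmetry, which extends to $\gamma=0$ by continuity. ∎

For fixed $\gamma$ we have $z\to0$, so $\mathring\Psi_A(\gamma)$ is the limit of $\Psi(T_A)$ at $z=0$. Iterating Lemma A.1(d) there gives, for every $p$,
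$$\Psi(T_A)=\sum_{j<p}\gamma^jm_j+\gamma^pm_*(\gamma),\tag{5}$$
where the scalars $m_j$ do not depend on $\gamma$. For odd $j$, the scalar $m_j$ is odd in $v$, so $\mathring m_j=0$. By Lemma A.3, $\mathring m_*$ is bounded. This proves the expansion used in Definition 3.2.

### A.4 Integration by Parts

Fix $r_0>0$. The bounds in this section are uniform in $0\le\gamma\le n^{-r_0}$ and $|z|\le1$. We drop the subscript $A$ and put $J=D_\theta T=I+\gamma D_\theta X$.

**Auxiliary Randomness.** Programs may now also depend on independent uniform variables $\rho\in[0,1]$, through the parameters $\rho$ and $\sqrt{1-\rho^2}$. These variables and the copies are *auxiliary*. A bar denotes the average over them.

**Operators.** An *operator* is a random $N\times N$ matrix $H$ such that $H^\top\omega$ is a field for a fresh copy $\omega$. By Lemma A.1, $D_\theta Y$ is an operator for every field $Y$, and products of operators are operators. Define
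$$(\delta H)_j=\sum_i\big(\theta_iH_{ij}-\partial_{\theta_i}H_{ij}\big).$$
Writing $\partial_\omega$ for the derivative in $\theta$ along $\omega$, we have
$$\delta H=H^\top\theta-\mathbb E_\omega\big[(\partial_\omega H)^\top\omega\big].$$
So $\delta H$ is the average of a field over an auxiliary copy. Lemma A.2 also gives
$$\|H\|_{\rm HS}^2=\mathbb E_\omega\|H^\top\omega\|^2\prec n,\qquad\|D_\theta H\|_{\rm HS}^2=\mathbb E_{\omega,\omega'}\|(\partial_{\omega'}H)^\top\omega\|^2\prec n.\tag{6}$$
In the same way, $\|D^2X\|^2_{\rm HS}\prec n$.

**Cutoff.** Let $\psi=(1-e^{-n})\chi(\gamma\|DX\|_{\rm op})$. Here $\chi$ is Lipschitz with values in $[0,1]$, equals 1 on $[0,\frac14]$, and vanishes on $[\frac12,\infty)$.

On the support of $\psi$ we have $\|J^{-1}\|_{\rm op}\le2$ and $\|DT\|_{\rm op}\le2$. Since $\gamma\|DX\|_{\rm op}\prec n^{-r_0}$, both $1-\psi$ and $\|\nabla\psi\|$ are $\prec n^{-p}$ for every $p$.

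Let $g:\mathbb R^N\to\mathbb R^N$ be polynomially smooth. Write
$$G=g(T),\qquad G'=(Dg)(T),\qquad\langle\,\cdot\,\rangle=\mathbb E[\psi^2\,\cdot\,].$$
Write $a\approx b$ if $|a-b|\le Cn^{-2}\langle\|G\|^2\rangle^{1/2}$, with $C$ independent of $g$.

**Lemma A.5.** *The following hold, with the fields chosen independently of $g$.*

*(i) For every operator $H$ there is a field $Y$ with $\langle\operatorname{tr}(G'H)\rangle\approx\langle G\cdot(\delta H+\gamma Y)\rangle$.*

*(ii) For every field $Y$ there is a body field $R$ with $\langle G\cdot Y\rangle\approx\langle G\cdot\bar R(T)\rangle$. If $Y$ is odd in $v$, then $R$ can be taken to be $\gamma$ times a body field.*

*(iii) There is a body field $S$ with $\langle T\cdot G-\operatorname{tr}G'\rangle\approx\gamma^2\langle G\cdot\bar S(T)\rangle$.*

*Proof.* We have $D_\theta G=G'J$. For any matrix function $H$ that is smooth on the support of $\psi$, with $H$ and $D_\theta H$ of polynomial growth there, Gaussian integration by parts gives
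$$\langle\operatorname{tr}(G'JH)\rangle=\langle G\cdot\delta H\rangle-2\,\mathbb E[\psi\,G\cdot H^\top\nabla_\theta\psi].\tag{7}$$
In every use below, the last term is $\approx0$ by Cauchy–Schwarz.

(i) Put $H_j=(-D_\theta X)^jH$. Then
$$H=J\sum_{j<p}\gamma^jH_j+\gamma^pJ\,(J^{-1}H_p).$$
Apply (7) to each term. The terms with $j<p$ have the required form. For the last term, (6) and $N=O(n^2)$ give, on the support of $\psi$,
$$\|\delta(J^{-1}H_p)\|\le2\|H_p\|_{\rm HS}\|\theta\|+\sqrt N\,\|D_\theta(J^{-1}H_p)\|_{\rm HS}\prec n^2.$$
Its contribution is $\approx0$ once $pr_0>4$.

(ii) Let $v'$ be fresh. Apply (3) in $v$ to each component of $\psi^2G$ and $Y$. Since $D_vG=\gamma G'D_vX$,
$$\langle G\cdot Y(\theta,v)\rangle\approx\langle G\cdot Y(\theta,v')\rangle+\gamma\langle\operatorname{tr}(G'H)\rangle,\qquad H=D_vX\,\big((D_vY)(\theta,v_\rho)\big)^\top,$$
where $\rho$ and $v''$ are new auxiliary variables.

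By Lemma A.1, $H$ is an operator, so (i) applies to it. By Lemma A.1(a,d), $Y(\theta,v')$ equals $Y(T,v')$ plus $\gamma$ times a field. With the body field $R_0=Y(\cdot,v')$, we obtain
$$\langle G\cdot Y\rangle\approx\langle G\cdot\bar R_0(T)\rangle+\gamma\langle G\cdot Y'\rangle$$
for some field $Y'$. Repeat the argument on $Y'$. After $p$ rounds the remainder is $\gamma^p$ times the pairing of $G$ with a field, which is $\approx0$. If $Y$ is odd in $v$, then $\bar R_0=0$ and the first term can be omitted.

(iii) By (7) with $H=I$,
$$\langle T\cdot G-\operatorname{tr}G'\rangle\approx\gamma\langle G\cdot X+\operatorname{tr}(G'D_\theta X)\rangle.$$
Let $X^\circ$ be $X$ at $\gamma=0$. By Lemma A.4 it is odd in $v$, and hence so is $\delta(D_\theta X^\circ)$. By (i) and Lemma A.1(d), the right side is
$$\approx\gamma\langle G\cdot(X^\circ+\delta(D_\theta X^\circ))\rangle+\gamma^2\langle G\cdot Y\rangle$$
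for some field $Y$. Now apply (ii) to both terms. ∎

### A.5 Contact Implies Close Scores

Let $k\le k(A,B)$ be a positive integer, and take $r_0<1/(8k)$ in Section A.4. Put $\Delta=\gamma^2(\bar S_A-\bar S_B)$, a deterministic vector field on $\mathbb R^N$.

**Lemma A.6.** *For every $\epsilon>0$,*
$$\|\Delta(T_A)\|_{L^2}\le C_\epsilon n^\epsilon\big(\gamma^2+\gamma^{2k}\sqrt n+|z|\gamma^2\sqrt n\big).$$

*Proof.* By Lemmas A.1(d) and A.2, setting $z=0$ costs at most the last term. So let $z=0$, and expand
$$\Delta(T_A)=\sum_{2\le j<2k}\gamma^j\bar Y_j+\gamma^{2k}\bar Y_*,$$
where the fields $Y_j$ do not depend on $\gamma$.

Let $Y_j'$ be $Y_j$ with its auxiliary variables resampled. Then $\mathbb E\|\bar Y_j\|^2/n$ is the expectation of the scalar $Y_j\cdot Y_j'/n$. By Lemma A.3, it equals $c_j+O(n^{-1+\epsilon})$ for a constant $c_j\ge0$. If every $c_j$ vanishes, then $\|\bar Y_j\|_{L^2}=O(n^\epsilon)$ and the lemma follows.

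Otherwise, let $j<2k$ be the least index with $c_j>0$. The constants $c_j$ do not depend on $\gamma$, so we may seek a contradiction at $\gamma=n^{-r_0}$. By Cauchy–Schwarz,
$$\tfrac1n\mathbb E[\Delta(T_A)\cdot Y_j]=c_j\gamma^j+O\big(n^\epsilon(\gamma^{j+1}+n^{-1/2})\big)=(c_j+o(1))\gamma^j.\tag{8}$$

We now compute the same quantity another way. All integrands below are $\prec$ a power of $n$, so the cutoffs can be inserted or removed at a cost of $o(1)$. Lemma A.5(ii) with $g=\Delta$ gives a body field $R$ such that
$$\mathbb E[\Delta(T_A)\cdot Y_j]=\mathbb E[(\Delta\cdot\bar R)(T_A)]+o(1).$$
Define
$$\bar\Psi(\theta)=\tfrac1n\big(\theta\cdot\bar R-\operatorname{div}\bar R-\gamma^2\bar S_B\cdot\bar R\big).$$
Apply Lemma A.5(iii) with $g=\bar R$ to each routine. This yields
$$n\,\mathbb E\bar\Psi(T_A)=\mathbb E[(\Delta\cdot\bar R)(T_A)]+o(1),\qquad n\,\mathbb E\bar\Psi(T_B)=o(1).$$
So the left side of (8) equals $\mathbb E\bar\Psi(T_A)-\mathbb E\bar\Psi(T_B)+o(1/n)$.

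Since $\operatorname{div}R=\mathbb E_\omega[\omega\cdot\partial_\omega R]$, the function $\bar\Psi$ is the auxiliary average of a scalar $\Psi$ that does not use $v$. Fix the uniform auxiliary variables and expand $\Psi$ in its parameter $\gamma$ up to order $2k$. The coefficients are body statistics. Apply (5) to each of them, for both routines.

Because $k\le k(A,B)$, every coefficient of order below $2k$ in $\Psi(T_A)-\Psi(T_B)$ has limit zero. By Lemma A.3 its expectation is $\prec1/n$, uniformly in the variables we fixed. The left side of (8) is therefore $\prec1/n+\gamma^{2k}$. This contradicts $j<2k$. ∎

### A.6 Putting Everything Together

*Proof of Theorem 3.3.* By Lemma A.4 we may replace $\theta_A,\theta_B$ by $T_A,T_B$. Condition on $\zeta$. Then $z=\zeta n^{r-1/2}\to0$. In each case below, dominated convergence removes the conditioning.

**The Case $r<1/(4k)$.** Choose $\Psi$ with $\mathring\Psi_A(\gamma)-\mathring\Psi_B(\gamma)=(c+o(1))\gamma^{2k}$ and $c\ne0$. Setting $z=0$ changes $\Psi(T_A)$ by $\prec\gamma|z|=|\zeta|/\sqrt n$. Lemmas A.2 and A.3 then give
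$$\Psi(T_A)-\mathring\Psi_A(\gamma)\prec n^{-1/2},$$
and likewise for $B$. Since $2kr<1/2$, comparing $\Psi$ with the midpoint of $\mathring\Psi_A(\gamma)$ and $\mathring\Psi_B(\gamma)$ identifies the routine with probability tending to 1. This test does not depend on $\zeta$.

**The Case $r>1/(4k)$.** If $k=\infty$, replace it by a finite integer with $r>1/(4k)$. Take $r_0<\min(r,1/(8k))$. Keep $z$ fixed, and let $\gamma$ range over the whole interval $[0,n^{-r}]$. By Lemma A.6, $\|\Delta(T_A)\|_{L^2}=o(1)$ uniformly on this interval. Every $o(1)$ below is uniform in the same sense.

*Step 1: Densities.* Let $P$ be the standard Gaussian law on $\mathbb R^N$, and define the probability measure
$$\mu_A(E)=\mathbb E[\psi_A^2\,\mathbb I(T_A\in E)]+(1-\mathbb E\psi_A^2)\,P(E).$$
The weight of $P$, and the distance from $\mu_A$ to the law of $T_A$, are smaller than every power of $n$.

The functional $g\mapsto\int(\theta\cdot g-\operatorname{div}g)$ vanishes under $P$. By Lemma A.5(iii) and the Riesz representation theorem, there is $s_A\in L^2(\mu_A)$ such that, for all $g\in C_c^\infty$,
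$$\int(\theta\cdot g-\operatorname{div}g)\,d\mu_A=\int s_A\cdot g\,d\mu_A,\qquad\|s_A-\gamma^2\bar S_A\|_{L^2(\mu_A)}=o(1).$$
The first identity says that $\mu_A=p_AP$ for a weakly differentiable density with $\nabla p_A=s_Ap_A$. By construction $p_A\ge e^{-n}$. The same statements hold for $B$.

*Step 2: Poincaré.* Put $w=p_A/(p_A+p_B)$. Then $\nabla w=w(1-w)(s_A-s_B)$, so
$$\int\|\nabla w\|^2\,d(\mu_A+\mu_B)\le\int\min(p_A,p_B)\,\|s_A-s_B\|^2\,dP=o(1).$$
For the last equality, write $s_A-s_B=(s_A-\gamma^2\bar S_A)+\Delta-(s_B-\gamma^2\bar S_B)$. Bound the first two terms under $\mu_A$ and the third under $\mu_B$.

Near the support of $\psi_A$, the map $\theta\mapsto T_A$ is a local diffeomorphism, so the chain rule applies to $\psi_Aw(T_A)$. Poincaré's inequality in $(\theta,v)$ gives
$$\operatorname{Var}\big(\psi_Aw(T_A)\big)\le2\,\mathbb E\|\nabla\psi_A\|^2+8\int\|\nabla w\|^2d\mu_A=o(1).$$
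Since $0\le w\le1$, it follows that $\operatorname{Var}_{\mu_A}w=o(1)$. Likewise $\operatorname{Var}_{\mu_B}w=o(1)$.

*Step 3: Close or Singular.* Let $a=\int w\,d\mu_A$ and $b=\int w\,d\mu_B$, so that $a+b=1$. Their difference is the Le Cam divergence
$$\mathcal D=a-b=\frac12\int\frac{(p_A-p_B)^2}{p_A+p_B}\,dP\ \ge\ d_{\rm TV}(\mu_A,\mu_B)^2.$$
The identity $\int w^2d\mu_B=\int w(1-w)\,d\mu_A$ rearranges to
$$\mathcal D(1-\mathcal D)=2\big(\operatorname{Var}_{\mu_A}w+\operatorname{Var}_{\mu_B}w\big)=o(1).$$
So for each $\gamma\in[0,n^{-r}]$, $\mathcal D$ is close to 0 or close to 1.

*Step 4: Continuity.* Fix $n$. The measure $\mu_A$ is weakly continuous in $\gamma$. The functions $\sqrt{p_A}$ are bounded in the Gaussian Sobolev space $H^1(P)$, which embeds compactly in $L^2(P)$. Hence $p_A$ is continuous in $L^1(P)$, and so is $p_B$. It follows that $\mathcal D$ is continuous in $\gamma$.

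At $\gamma=0$ both measures equal $P$, so $\mathcal D=0$. By Step 3, $\mathcal D=o(1)$ on the whole interval, and in particular at $\gamma=n^{-r}$. ∎

### A.7 Applications to Tanh

Let $\phi=\tanh$, $d_o=1$ and $z=0$. Write $dx^l=n\nabla_{x^l}F$ and $dh^l=n\nabla_{h^l}F$. The first layer evolves by
$$W^1_{t+1}=W^1_t+\gamma e_t\big(\phi'(h^1_t)\odot dx^1_t\big)\xi_t^\top.\tag{9}$$
For a vector $x$, let $[x]_j$ be the $Z$ variable of its $\gamma^j$ coefficient. Let $u\sim\mathcal N(0,I_d)$ represent a row of $W^1_0$.

**Lemma A.7.** *The variable $[dx_t^1]_j$ is a centered Gaussian independent of $u$, plus a deterministic linear combination of variables $[x^1_s(\xi)]_i$ with $i<j$, $s\le t$ and $\xi\in\mathcal X$. Consequently, for $j\ge1$, the entries of $[W^1_t]_j$ are polynomials in $\{\tanh(u\cdot\xi)\}_{\xi\in\mathcal X}$ and in Gaussians independent of $u$.*

*Proof.* If $L=1$, then $dx^1_t=v^\perp+\gamma\sum_{s<t}e_sx^1_s$. Since $U^\top v/n\to0$, the first claim follows.

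If $L\ge2$, then $dx^1_t$ equals $(W^2_0)^\top dh^2_t$ plus $\gamma$ times a combination of the $x^1_s$ with scalar coefficients. The second part has the stated form. By (4), the first part contributes a Gaussian and a combination of the $[x^1_s(\xi)]_i$ with $i\le j$. It remains to exclude $i=j$.

By the symmetry in Lemma A.4, the order-$i$ coefficient of a forward vector has parity $(-1)^i$ in $v$. The order-$j$ coefficient of a backward vector has parity $(-1)^{j+1}$. Negate $Z^v$ and the $\hat Z$ of every odd vector. By induction on the rules for $Z$, this preserves their joint law, negates the $Z$ of each odd vector, and fixes the $Z$ of each even one. So the expectation in (4) vanishes when $x$ and $y$ have opposite parity, which excludes $i=j$.

The second claim follows by induction from (9), since every derivative of tanh is a polynomial in tanh. ∎

In particular $\Gamma(\xi)=[dx^1_0(\xi)]_0$ is a centered Gaussian independent of $u$. Its covariance is
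$$\Pi(\xi,\xi')=\prod_{l=2}^L\mathbb E\,\phi'(Z^{h^l_0(\xi)})\,\phi'(Z^{h^l_0(\xi')})>0.$$

*Proof of Theorem 3.4.* Use one unit input $\xi$, the loss $-yf$, and $\eta=1$. A step with label $y$ is then an Euler step of size $\gamma y$ for the vector field $n\nabla F$ on $(\theta,V)$. Define label sequences by concatenation:
$$A_2=(1,1),\quad B_2=(2),\qquad A_{j+1}=A_jB_j,\quad B_{j+1}=B_jA_j .$$
The labels of $A_j$ and of $B_j$ both sum to $2^{j-1}$, so the two routines have the same limit (2). For $j\ge3$ they are rearrangements of each other. We take $A=A_{2k}$ and $B=B_{2k}$.

*Lower bound.* For any smooth vector field $\mathbf v$, the Euler compositions along $A_j$ and $B_j$ differ by $\gamma^j\mathbf w_j+O(\gamma^{j+1})$, where
$$\mathbf w_2=(D\mathbf v)\mathbf v,\qquad\mathbf w_{j+1}=\pm2^{j-1}\big((D\mathbf v)\mathbf w_j-(D\mathbf w_j)\mathbf v\big).\tag{10}$$
Indeed, if $a=\mathrm{id}+\gamma c\,\mathbf v+O(\gamma^2)$ and $b=a+\mathbf d$ with $\mathbf d=O(\gamma^j)$, then
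$$a\circ b-b\circ a=\gamma c\big((D\mathbf v)\mathbf d-(D\mathbf d)\mathbf v\big)+O(\gamma^{j+2}).$$
So $T_A$ and $T_B$ agree below order $2k$, and $k(A,B)\ge k$.

*Upper bound.* We count degrees in the variable $\tanh(u\cdot\xi)$. The derivative $\phi^{(p)}$ has degree $p+1$. Lemma A.7, equation (9) and induction give, for $j\ge1$,
$$\deg[h^1_t]_j\le3j-1,\qquad\deg[\phi^{(p)}(h^1_t)]_j\le3j+p+1,\qquad\deg[dx^1_t]_j\le3j-2 .$$
In $[h^1_t]_{j+1}$, the terms that contain some $[dx^1_s]_i$ with $i\ge1$ thus have degree at most $3j$, below the maximum $3j+2$. Hence the part of maximal degree is the same as for the scalar recursion $h\mapsto h+\gamma y\,\Gamma(\xi)\phi'(h)$.

For that recursion, $\mathbf w_j$ is $\Gamma(\xi)^j$ times a polynomial in tanh of degree exactly $3j-1$. This is clear for $j=2$. For the inductive step, differentiating a polynomial of degree $p$ in tanh raises its degree by one and multiplies its leading coefficient by $-p$. The bracket in (10) therefore raises the degree by three and multiplies the leading coefficient by a nonzero multiple of $(3j-1)-2$.

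Since $\mathbb E\,\Gamma(\xi)^{2k}>0$, the order-$2k$ difference of the final preactivations has conditional mean $\beta(u\cdot\xi)$ given $u$, where $\beta$ is a nonzero polynomial in tanh. For $\Psi=\frac1n\sum_\alpha\Phi(h^1_\alpha(\xi))$, the coefficient of $\gamma^{2k}$ in $\mathring\Psi_A-\mathring\Psi_B$ is $\mathbb E[(\Phi'\beta)(u\cdot\xi)]$. Taking $\Phi'=\beta$ makes this positive. ∎

*Proof of Theorem 3.5.* Let $\Psi=\frac1n\sum_\alpha\Phi(W^1_\alpha)$ with $\Phi\in C_c^\infty(\mathbb R^d)$. By (9), the coefficient of $\gamma^2$ in $\mathring\Psi_A$ is
$$\mathbb E\big[\nabla\Phi(u)\cdot b_A(u)+\tfrac12\operatorname{tr}\big(\nabla^2\Phi(u)\,a_A(u)\big)\big].$$
Here $b_A(u)$ is the conditional mean of $[W^1]_2$ at the end of training, and
$$a_A(u)=\sum_{s,t}\mathring e_s\mathring e_t\,\Pi(\xi_s,\xi_t)\,\phi'(u\cdot\xi_s)\,\phi'(u\cdot\xi_t)\,\xi_s\xi_t^\top .$$
By Lemma A.7, the entries of $a_A$ and $b_A$ lie in the algebra $\mathcal T$ generated by the functions $\tanh(u\cdot\xi)$. This algebra is closed under differentiation. Integration by parts therefore turns the coefficient into $\mathbb E[\Phi(u)\Lambda_A(u)]$, where
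$$\Lambda_A(u)=\tfrac12u^\top a_A(u)\,u+(\text{terms of degree at most 1 in }u\text{, with coefficients in }\mathcal T).$$
Suppose that no $\Phi$ separates $A$ from $B$ at order $\gamma^2$. Then $\Lambda_A=\Lambda_B$. We show that $\mathring f_A=\pm\mathring f_B$.

Because tanh is odd, replacing $(\xi_t,\mathring e_t)$ by $(-\xi_t,-\mathring e_t)$ changes neither $a_A$ nor (2). Zero inputs contribute to neither. List the nonzero inputs of both routines, up to sign, as $\xi^1,\dots,\xi^m$. Let $c_i$ and $c_i'$ be the total signed weights $\mathring e_t$ that $A$ and $B$ place on $\xi^i$.

Choose $\vartheta\in\mathbb R^d$ so that the numbers $\lambda_i=\vartheta\cdot\xi^i$ are nonzero and have distinct absolute values. Along the ray $u=\tau\vartheta$, $\tau>0$, each element of $\mathcal T$ is a convergent series in exponentials $e^{-\lambda\tau}$, whose rates $\lambda\ge0$ have no finite accumulation point. Such a series with quadratic polynomials in $\tau$ as coefficients vanishes only if every coefficient does, as one sees from the slowest rate.

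The coefficient of $\tau^2$ in $\Lambda_A-\Lambda_B$ must therefore vanish. By the symmetry of $\Pi$, this says
$$\sum_{i,j}(c_i-c_i')(c_j+c_j')\,\Pi(\xi^i,\xi^j)\,\lambda_i\lambda_j\,\phi'(\tau\lambda_i)\,\phi'(\tau\lambda_j)=0\qquad\text{for all }\tau>0.$$
Suppose $c-c'$ and $c+c'$ are both nonzero. We have $\phi'(\tau\lambda)\sim4e^{-2\tau|\lambda|}$ and $\Pi>0$. So exactly one nonzero term decays most slowly: the one in which $i$ and $j$ minimize $|\lambda_i|$ and $|\lambda_j|$ over the supports of $c-c'$ and $c+c'$, respectively. This is a contradiction. Hence $c=\pm c'$, and (2) gives $\mathring f_A=\pm\mathring f_B$. ∎

### A.8 Word2Vec

*Proof of Theorem 4.1.* Here $\theta=W^1$. With $E_t=e_t\xi_t^\top$, equation (1) becomes
$$\theta_{t+1}=\theta_t+\gamma V_tE_t,\qquad V_{t+1}=V_t+\gamma\theta_tE_t^\top,$$
and $E_t\to\mathring E_t$ in probability. Put $E=\sum_tE_t$. Up to terms equal to $\theta_0$ or $V_0$ times a matrix of size $O_P(\gamma^3)$,
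$$\theta_A=\theta_0\Big(I+\gamma^2\sum_{s<t}E_s^\top E_t\Big)+\gamma V_0E .$$
Similarly, the final head is $V_A=V_0+\gamma\theta_0E^\top$ to first order.

The normalized Gram matrix of the columns of $(\theta_0,V_0)$ is $I+O_P(n^{-1/2})$. Therefore $M=\lim V_A^\top\theta_A/(\gamma n)=2\sum_t\mathring E_t$, and
$$\frac{\theta_A^\top\theta_A}n=\frac{\theta_0^\top\theta_0}n+\gamma^2\Big(E^\top E+\sum_{s\ne t}E_s^\top E_t\Big)+O_P(\gamma^3+\gamma n^{-1/2}).$$
The matrix in parentheses converges to $Q$.

At initialization, condition on $h_a-h_b+h_c$, whose squared norm is $(3+o_P(1))n$. The scores of the candidates are then iid centered Gaussians with that variance. After training, the score of candidate $i$ is thus
$$n^{1-2r}\big(q_i+o_P(1)\big)+\sqrt n\,\big(\sqrt3\,g_i+o_P(1)\big).$$
Comparing $1-2r$ with $1/2$ gives the three cases. ∎
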